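# An iterated logarithm in the pointwise estimation of a multiplicative separable regression function

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation at a point of a regression function that is a product of univariate functions, with no lower bound on its integral. The design density is known and bounded away from zero and infinity, and the noise has bounded conditional variance. For factors in arbitrary uniformly bounded, closed, symmetric convex classes, we determine up to constants the minimax risk for a product of continuous linear functionals. Over Besov balls with $s>1/p$, the pointwise rate is that of the roughest factor when this factor is unique. In case of a tie, $n$ must be replaced by $n/\ln\ln n$, although the smoothness is known. For two Hölder factors of the same order, we find the exact asymptotic constant at interior continuity points of the design density. We also find the rate for sums of $R$ products in a bivariate ball of mixed smoothness, for all $R$ outside the window $R=(\ln n)^{1/2+o(1)}$.

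**Keywords** Nonparametric regression · Multiplicative separability · Pointwise risk · Modulus of continuity · Exact constant.

**Mathematics Subject Classification** 62G08, 62G20, 62C20.

## 1 Motivations

We observe $n$ independent and identically distributed pairs $(X_i,Y_i)$, with $X_i\in[0,1]^d$, $d\ge2$, and

$$Y_i=h(X_i)+\xi_i.\tag{1}$$

The regression function is multiplicative separable:

$$h(x)=f_1(x_1)\cdots f_d(x_d).\tag{2}$$

Linton and Nielsen (1995) estimate such functions by marginal integration. For $d=2$, Chesneau (2013) divides the product of two wavelet estimators of the marginals by an estimator of $\int h$. Up to a logarithm, he obtains the univariate rate of the rougher factor for the integrated risk over Besov balls. His construction requires $|\int h|\ge\omega>0$, which he regards as a technical assumption.

In this paper, we ask whether separability alone makes $h(z)$, at a given point $z$, as easy to estimate as its hardest factor. It does if that factor is unique, and it does not otherwise. The reason is a scale invariance. The product of two $s$-smooth bumps of widths $b$ and $b'$ has height $(bb')^s$ and $\mathbb L^2$ norm of order $(bb')^{s+1/2}$. Both depend only on the area $bb'$. There are thus about $\ln n$ almost orthogonal least favourable functions, one for each dyadic aspect ratio, and searching among them costs $\ln\ln n$.

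The main work is to prove that nothing more is lost. We do so for general convex classes of factors. We then compute the exact constant for two Hölder factors, and follow the risk as the number of products grows.

Over a convex class, the minimax risk for a linear functional is given by a modulus of continuity (Donoho and Liu 1991). Cai and Low (2004) and Juditsky and Nemirovski (2020) treat finite unions of convex sets, with general upper and lower bounds that differ by a logarithmic factor in the number of sets. The class (2) is in general not such a union, and our bounds for it match. For product densities, whose factors integrate to one, Rebelles (2015) obtains the pointwise rate of the hardest factor without loss. The closest phenomenon we know is the iterated logarithm of Klutchnikoff (2005); see also Goldenshluger and Lepski (2008). It too comes from an unknown aspect ratio, but over a union of anisotropic Hölder classes, that is, with unknown smoothness. A full logarithm caused by an unknown orientation is studied by Serdyukova (2026).

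Section 2 gives the assumptions and Section 3 the general result. Section 4 treats Besov balls, the exact constant and sums of many products. The proofs are in Section 5, with four auxiliary lemmas in the Appendix.

## 2 Assumptions and notations

Norms and inner products refer to Lebesgue measure. We write $\otimes_l f_l$ for the function (2), and $|a|=\sum_l|a_l|$ for a multi-index $a$. We work under the following assumptions.

**(H1)** The density $q$ of $X_1$ is known, and $0<c_q\le q\le C_q$.

**(H2)** $\mathbb E(\xi_1\mid X_1)=0$ and $\mathbb E(\xi_1^2\mid X_1)\le\sigma^2$, where $\sigma>0$ is known.

**(H3)** For each $l\le d$, $F_l$ is a closed, convex, symmetric subset of $\mathbb L^2([0,1])$ on which $\|f\|_\infty\le B$. The nonzero linear functional $L_l$, defined on the span of $F_l$, satisfies

$$\Omega_l(t):=\sup\{L_lf:\ f\in F_l,\ \|f\|_2\le t\}\longrightarrow0\qquad(t\to0).$$

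In particular, $L_l$ is continuous and bounded on $F_l$. For an integer $R\ge1$, we set

$$\mathcal H_R=\Big\{h=\sum_{k=1}^R\otimes_lf_{k,l}:\ f_{k,l}\in F_l\Big\},\qquad\theta(h)=\sum_{k=1}^R\prod_{l=1}^dL_lf_{k,l}.$$

By (7) below, $\theta(h)$ does not depend on the representation of $h$. If $L_lf=f(z_l)$, then $\theta(h)=h(z)$. The minimax risk over a class $\mathcal H$ is

$$\mathcal R_n(\mathcal H)=\inf_{\hat\theta}\ \sup\ \big(\mathbb E(\hat\theta-\theta(h))^2\big)^{1/2},$$

the supremum being over $h\in\mathcal H$ and all noise distributions satisfying **(H2)**.

## 3 General minimax result

Consider one pair $(F,L)$ as in **(H3)**. Call a pair $(w,v)$ of integer powers of 2 *feasible* if some $f\in F$ has $Lf=w$ and $\|f\|_2\le w/v$. Decreasing $w$ or $v$ preserves feasibility, and by **(H3)** only finitely many feasible pairs dominate a given one. The maximal feasible pairs therefore form a finite or infinite sequence $(w_j,v_j)_{j\ge0}$ with

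$$w_{j+1}\le w_j/2,\qquad v_{j+1}\ge2v_j.\tag{3}$$

Rounding $(Lf,\ Lf/\|f\|_2)$ down to powers of 2 shows that this sequence describes the modulus:

$$\max_j\min(w_j,v_jt)\le\Omega(t)\le2\max_j\min(w_j,v_jt).\tag{4}$$

Such discretizations are classical in interpolation theory (Brudnyi and Krugljak 1991).

Let $(w_{l,j},v_{l,j})$ be the sequence attached to $(F_l,L_l)$. Put $w_a=\prod_lw_{l,a_l}$, $v_a=\prod_lv_{l,a_l}$ and

$$\rho_n=\sup_S\ \min_{a\in S}\ \min\Big(w_a,\ v_a\sqrt{\frac{\ln(1+|S|)}n}\Big),\tag{5}$$

where $S$ runs over the finite nonempty sets of multi-indices.

**Theorem 1** *Under **(H1)**–**(H3)**, there are constants $c,C>0$, depending only on $d,R,B,\sigma,c_q,C_q$, such that for every $n\ge1$,*

$$c\rho_n\le\mathcal R_n(\mathcal H_R)\le C\rho_n.$$

*The upper bound also holds for $(\mathbb E|\hat\theta-\theta(h)|^3)^{1/3}$.*

Thus the $d$ univariate moduli determine the risk. Singletons $S$ correspond to the usual two-point lower bounds. Larger sets account for multi-indices of comparable difficulty.

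## 4 Estimation at a point

From now on, $\theta(h)=h(z)$ for a fixed $z\in[0,1]^d$, and $n\to\infty$.

### 4.1 Besov balls

We use the wavelet basis on $[0,1]$ of Cohen *et al.* (1993), with regularity exceeding all smoothness indices below. Its coarsest level is $\tau$, and its scaling functions are written $\psi_{\tau-1,k}$. For $s>0$ and $p,r\in[1,\infty]$, the ball $B^s_{p,r}(M)$ consists of the $f$ for which the sequence

$$2^{j(s+1/2-1/p)}\big\|(\langle f,\psi_{j,k}\rangle)_k\big\|_{\ell^p},\qquad j\ge\tau-1,$$

has $\ell^r$ norm at most $M$. This norm is equivalent to the usual Besov norm.

### 4.2 Rate of convergence

**Theorem 2** *Assume **(H1)** and **(H2)**, and fix $R$. Let $F_l=B^{s_l}_{p_l,r_l}(M_l)$ with $\nu_l=s_l-1/p_l>0$. Put $\nu=\min_l\nu_l$ and $\gamma=\nu/(2\nu+1)$. Then*

$$\mathcal R_n(\mathcal H_R)\asymp\begin{cases}n^{-\gamma}&\text{if exactly one }\nu_l\text{ equals }\nu,\\[1mm](\ln\ln n/n)^{\gamma}&\text{otherwise.}\end{cases}$$

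In Theorems 2–4, the lower bounds already hold for $\mathcal N(0,\sigma^2)$ noise independent of the design.

**Remark 1** For $R=1$, the assumption $|\int h|\ge\omega$, with $\omega>0$ fixed, removes the iterated logarithm. Indeed, $h(z)=\prod_lm_l(z_l)/(\int h)^{d-1}$, where the $m_l$ are the marginal integrals of $h$. Linear wavelet estimators recover each $m_l(z_l)$, and $\int h$, with error $O(n^{-\gamma})$. After projecting them on their ranges, the ratio is a Lipschitz function of these estimators. So Chesneau's assumption changes the pointwise minimax rate. For $R\ge2$ and small $\omega$ it does not, since a known constant can be added to all the functions in our Gaussian lower bound.

### 4.3 Exact constant

Let $\ell$ be the largest integer strictly smaller than $s$, and let $[f]_s$ be the Hölder seminorm of order $s-\ell$ of $f^{(\ell)}$. Define the optimal recovery constant (Donoho 1994)

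$$A_s=\sup\{u(0):\ [u]_s\le1,\ \|u\|_{\mathbb L^2(\mathbb R)}\le1\}.$$

For $s\le1$, it equals $((s+1)(2s+1)/(4s^2))^{s/(2s+1)}$.

**Theorem 3** *Assume **(H1)** and **(H2)**. Let $d=2$, $s>0$, $\gamma=s/(2s+1)$ and $F_l=\{f:\|f\|_\infty\le B,\ [f]_s\le M_l\}$, with $B,M_1,M_2>0$. If $z\in(0,1)^2$ and $q$ is continuous at $z$, then*

$$\mathcal R_n(\mathcal H_1)\sim A_s^2\,(M_1M_2)^{1-2\gamma}\Big(\frac{2\sigma^2\ln\ln n}{n\,q(z)}\Big)^{\gamma}.$$

For Lipschitz factors, the risk is equivalent to $(9M_1M_2\sigma^2\ln\ln n/(2nq(z)))^{1/3}$. The constant is the same for Gaussian noise as for the whole class **(H2)**.

Our estimator keeps Chesneau's ratio form, but integrates over windows chosen from the data, and returns zero if no window carries a significant signal. Bachmayr *et al.* (2014) similarly search for a nonzero value before using a ratio formula, in a noiseless setting. For the link between optimal recovery and sharp pointwise adaptation, see Lepski and Spokoiny (1997).

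### 4.4 Sums of many products

Let $d=2$ and $s,M>0$. Let $\mathcal M_\infty$ be the ball of mixed smoothness defined by

$$|\langle h,\psi_{j,k}\otimes\psi_{j',k'}\rangle|\le M2^{-(j+j')(s+1/2)}\qquad\text{for all }j,k,j',k'.$$

Let $\mathcal M_R$ consist of its members that are sums of $R$ products. Thus $\mathcal M_1$ is the class of products of two $B^s_{\infty,\infty}$ balls.

**Theorem 4** *Assume **(H1)** and **(H2)**. Put $\gamma=s/(2s+1)$ and fix $\delta\in(0,1/2)$. With constants independent of $R$,*

$$\mathcal R_n(\mathcal M_R)\asymp\begin{cases}R\,(\ln\ln n/n)^\gamma&\text{if }1\le R\le(\ln n)^{1/2-\delta},\\[1mm]\min(R\ln\ln n,\ \ln n)^{1-2\gamma}\,(\ln n/n)^\gamma&\text{if }(\ln n)^{1/2+\delta}\le R\le\infty.\end{cases}$$

Hence a bound on the number of products improves on the rate for the convex class $\mathcal M_\infty$ exactly when $R=o(\ln n/\ln\ln n)$.

**Remark 2** For $R=(\ln n)^{1/2+o(1)}$, monotonicity in $R$ gives the risk $n^{-\gamma}(\ln n)^{1/2+o(1)}$. We have not determined it up to constants in this window. All our estimators use the parameters of the class, and we make no claim about their computational cost.

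## 5 Proofs

The letters $c,C$ stand for positive constants that may vary between occurrences. Lemmas A1–A4 are in the Appendix.

For a symmetric convex set $F\subset\mathbb L^2$ and a linear functional $L$, the minimax theorem of Fan (1953), applied on a weakly compact ball, gives

$$\min_{\|\Phi\|_2\le v}\ \sup_{f\in F}|Lf-\langle\Phi,f\rangle|=\sup_{f\in F}\,(Lf-v\|f\|_2).\tag{6}$$

Separability enters through the next lemma. Its proof uses the maximal volume principle (see Goreinov and Tyrtyshnikov 2001).

**Lemma 1** *Let the $d$-dimensional array $(D_a)$ be a sum of $r$ product arrays. If $\sum|D_a|^{1/d}\le\kappa$ along every line parallel to an axis, then $\sum_a|D_a|\le(r\kappa)^d$.*

*Proof.* It suffices to treat finite arrays. The lines parallel to axis $l$, viewed as vectors, span a space of dimension at most $r$. Among them, choose a basis of maximal volume. By Cramer's rule, each such line is a combination of the basis lines with coefficients in $[-1,1]$. Hence $E_l(j)=\max\{|D_a|:a_l=j\}$ satisfies $\sum_jE_l(j)^{1/d}\le r\kappa$. Now sum the inequality $|D_a|\le\prod_lE_l(a_l)^{1/d}$ over $a$. □

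**Proof of Theorem 1.**

*Expansion of the functional.* Consider one factor, and put $w_{j+1}=0$ if $j$ is its last index. By (4), $Lf\le2v_j\|f\|_2+2w_{j+1}$ on $F$. By (6), there is $\Phi_j$ with $\|\Phi_j\|_2\le2v_j$ and $|Lf-\langle\Phi_j,f\rangle|\le2w_{j+1}$ on $F$. The last bound also holds for $\Phi_{-1}=0$.

Put $\varphi_j=\Phi_j-\Phi_{j-1}$, $\varphi_a=\otimes_l\varphi_{l,a_l}$ and $\theta_a(h)=\langle h,\varphi_a\rangle$. For $h\in\mathcal H_R$, we get

$$\theta(h)=\sum_a\theta_a(h),\qquad|\theta_a(h)|\le3^dRw_a,\qquad\|\varphi_a\|_2\le3^dv_a.\tag{7}$$

*Upper bound.* Order the finite set $\mathcal D=\{a:w_a>\rho_n\}$ by nonincreasing $v_a$, and let $k_a$ be the position of $a$. Taking the first $k_a$ elements as $S$ in (5) gives

$$v_a\sqrt{\ln(1+k_a)/n}\le\rho_n,\qquad a\in\mathcal D.\tag{8}$$

For $a\in\mathcal D$, with $b\ge a$ understood coordinatewise, set

$$m_a=\min_{b\in\mathcal D,\ b\ge a}\big(4\lceil\log_2(1+k_b)\rceil+|b-a|\big),\qquad e_a=v_a\sqrt{m_a/n}.$$

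For $a\notin\mathcal D$, set $e_a=w_a$. We have $m_a\ge4$ and $\sum_{\mathcal D}2^{-m_a}\le2^d\sum_{k\ge1}(1+k)^{-4}$.

By (3) and (8), $e_a\le C\rho_n2^{-|b-a|/2}$ whenever $a\le b\in\mathcal D$. A line parallel to an axis meets $\mathcal D$ in an initial segment, to which we apply this bound with $b$ its last point. On the rest of the line, $e_a$ is at most $\rho_n$ and decreases geometrically. Therefore

$$\sum e_a^{1/d}\le C\rho_n^{1/d}\quad\text{along every such line.}\tag{9}$$

Let $\hat\theta_a$ be the estimator of Lemma A1 with $\varphi=\varphi_a$ and $m=m_a$. Put $Z=\max_{\mathcal D}|\hat\theta_a-\theta_a(h)|/e_a$, with $Z=0$ if $\mathcal D$ is empty. For $x\ge1$,

$$\mathbb P(Z>2Cx)\le\sum_{\mathcal D}(2x)^{-m_a}\le2^dx^{-4},$$

so $\mathbb EZ^3\le C$.

Choose $\tilde h\in\mathcal H_R$ minimizing $\max_{\mathcal D}|\hat\theta_a-\theta_a(\tilde h)|/e_a$ to within 1. This can be done measurably over a countable subset. The array $D_a=\theta_a(\tilde h)-\theta_a(h)$ is a sum of $2R$ product arrays. It satisfies $|D_a|\le C(1+Z)e_a$, by construction on $\mathcal D$ and by (7) elsewhere. Lemma 1 and (9) yield

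$$|\theta(\tilde h)-\theta(h)|\le C(1+Z)\rho_n.$$

*Lower bound.* Consider again one factor. Choose $f_j'\in F$ with $Lf_j'=w_j$ and $\|f_j'\|_2\le w_j/v_j$. Let $f_j$ be the element of least norm of the closed convex set $\{f\in F:Lf=w_j/2\}$. Then $\|f_j\|_2\le w_j/(2v_j)$, and $\langle f_j,f\rangle\ge0$ for every $f$ in that set.

For $j<k$, the set of index $k$ contains both

$$\frac{w_k}{w_j}f_j\qquad\text{and}\qquad\frac34f_k'-\frac{w_k}{2w_j}f_j.$$

Hence $0\le\langle f_j,f_k\rangle\le w_jw_k/v_k^2$. The functions $g_j=v_jf_j/w_j$ thus satisfy $0\le\langle g_j,g_k\rangle\le2^{-|j-k|}$ for all $j,k$.

Fix $S$, put $K=|S|$, and let $\rho$ be the corresponding minimum in (5). For a small constant $\kappa\le1$ and $a\in S$, define

$$h_a=\frac{\kappa\rho}{w_a}\otimes_lf_{l,a_l}=\frac{\kappa\rho}{v_a}\otimes_lg_{l,a_l}.$$

Then $h_a\in\mathcal H_1$, $\|h_a\|_\infty\le\sigma$, $\theta(h_a)=2^{-d}\kappa\rho$, and

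$$0\le n\langle h_a,h_b\rangle\le\kappa^2\,2^{-|a-b|}\ln(1+K).$$

Let $G$ be the matrix $(n\sigma^{-2}\int h_ah_bq)_{a,b\in S}$. Comparing quadratic forms gives $\|G\|\le\epsilon\ln(1+K)$ in operator norm, where $\epsilon=3^dC_q\kappa^2/\sigma^2$. We take $\kappa$ so small that $\epsilon\le1/4$.

The $m$th entrywise power of $G$ has norm at most $\|G\|^m$. For the uniform prior on the $h_a$ and the two-valued responses of Lemma A3, this gives

$$\chi^2\le\frac1{K^2}\sum_{a,b}(e^{G_{ab}}-1)\le\frac{e^{\|G\|}-1}K\le\frac{(1+K)^\epsilon-1}K\le\frac14.$$

Lemma A3 yields $\mathcal R_n(\mathcal H_1)\ge c\rho$. Take the supremum over $S$. □

**Proof of Theorem 2.**

For $f\in F_l$, level $j$ of the wavelet expansion is uniformly bounded by $C\min(2^{-j\nu_l},2^{j/2}\|f\|_2)$. Therefore

$$\|f\|_\infty\le C\|f\|_2^{2\nu_l/(2\nu_l+1)}.\tag{10}$$

So **(H3)** holds, and feasible pairs satisfy $v\le Cw^{-1/(2\nu_l)}$. Conversely, let $u$ be a smooth compactly supported function with $u(0)=1$. The functions $cb^{\nu_l}u((\cdot-z_l)/b)$, $0<b\le1$, belong to $F_l$. Hence all dyadic pairs with $w\le c$ and $v\le cw^{-1/(2\nu_l)}$ are feasible. It remains to evaluate (5).

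*Upper bound.* Let $S$ have size $K$ and value $\rho=(T^2/n)^\gamma$ in (5). We may assume $T\ge1$. With $\eta_l=1/(2\nu)-1/(2\nu_l)\ge0$, every $a\in S$ satisfies $w_a\ge\rho$ and

$$(w_a/\rho)^{1/(2\nu)}\prod_lw_{l,a_l}^{-\eta_l}\le C\sqrt{\ln(1+K)}\,/\,T.\tag{11}$$

Each factor on the left is bounded below, so $T^2\le C\ln(1+K)$. Since $n^{-\gamma}\le w_a\le C2^{-|a|}$, we have $K\le C(\ln n)^d$. Thus $T^2\le C\ln\ln n$.

Suppose now that only $\nu_1$ equals $\nu$. For each $l\ge2$, (11) leaves at most $C\ln\ln(3+K)$ values for $a_l$. Given these, it leaves at most as many for $a_1$. Hence $K\le C(\ln\ln(3+K))^d$, which bounds $K$ and then $T$.

*Lower bound.* Suppose $\nu_1=\nu$. Choose $a_1$ with $w_{1,a_1}\ge cn^{-\gamma}$ and $v_{1,a_1}\ge cn^{\gamma/(2\nu)}$, and put $a_l=0$ for $l\ge2$. This singleton gives $\rho_n\ge cn^{-\gamma}$.

If also $\nu_2=\nu$, choose $J$ with $2^{-J}\asymp(\ln\ln n/n)^\gamma$. For $C\le i\le J-C$, take maximal pairs dominating feasible pairs of the orders $(2^{-i},2^{i/(2\nu)})$ for $F_1$ and $(2^{i-J},2^{(J-i)/(2\nu)})$ for $F_2$. Put $a_l=0$ for $l>2$. Since $w_{1,a_1}\asymp2^{-i}$, we obtain at least $cJ$ distinct multi-indices. All have $w_a\ge c2^{-J}$ and $v_a\ge c2^{J/(2\nu)}$, so $\rho_n\ge c(\ln\ln n/n)^\gamma$.

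For these sets $S$, we have $n\|h_a\|_2^2\le C\ln\ln n$, and $\|h_a\|_\infty\le C\|h_a\|_2^{2\gamma}$ by (10). The Gaussian remainder in Lemma A3 therefore tends to zero, and the lower bound holds for Gaussian noise. □

**Proof of Theorem 3.**

Dividing $Y$ by $M_1M_2$, we may assume $M_1=M_2=1$. We still write $B$ for a common bound on the two classes. Put

$$\varepsilon_n^2=\frac{2\sigma^2\ln\ln n}{nq(z)},\qquad\rho^*=A_s^2\varepsilon_n^{2\gamma}.$$

Fix $\eta\in(0,1/2)$, put $\lambda=1+\eta$, and take $u$ and $\mathcal K$ from Lemma A4. Constants may depend on $\eta$. All limits are uniform in $h$ and in the noise distribution.

*Lower bound.* Define $\alpha$ by $\alpha^{s+1/2}=(1-\eta)\varepsilon_n$. Let $k$ run over the multiples of $\lceil\ln\ln n\rceil$ such that $b_k=2^{-k}\in[\alpha^{2/3},\alpha^{1/3}]$. Their number $K$ satisfies $\ln K\sim\ln\ln n$. For large $n$, the functions

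$$h_k(x)=\alpha^s\,u\Big(\frac{x_1-z_1}{b_k}\Big)\,u\Big(\frac{x_2-z_2}{\alpha/b_k}\Big)$$

belong to $\mathcal H_1$, and $h_k(z)\ge(1-\eta)^3\rho^*$. Their supports shrink to $z$, and two supports overlap on an area at most $C\alpha2^{-|k-k'|}$. In the notation of Lemma A3, with Gaussian noise,

$$G(h_k,h_k)\le2\big((1-\eta)^2+o(1)\big)\ln K,\qquad G(h_k,h_{k'})=o(1)\quad(k\ne k').$$

We use a truncated second moment (see Ingster and Suslina 2003). Under $h_k$, the variable $\ln\Lambda_{h_k}$ has mean $G(h_k,h_k)/2$ and variance $O(\ln K)$. Hence $\bar\Lambda_k=\Lambda_{h_k}\mathbf 1\{\Lambda_{h_k}\le K^{1-\eta}\}$ satisfies

$$\mathbb E_0\bar\Lambda_k\to1,\qquad\mathbb E_0\bar\Lambda_k^2\le K^{1-\eta},\qquad\mathbb E_0\bar\Lambda_k\bar\Lambda_{k'}\le1+o(1)\quad(k\ne k').$$

So the average of the $\bar\Lambda_k$ tends to 1 in $\mathbb L^2(\mathbb P_0)$, and that of the $\Lambda_{h_k}$ tends to 1 in $\mathbb L^1(\mathbb P_0)$. Lemma A3 gives $\liminf\mathcal R_n(\mathcal H_1)/\rho^*\ge(1-\eta)^3$.

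*Upper bound, step 1: kernels.* Write $h=f\otimes g$, $f_\infty=f(z_1)$, $g_\infty=g(z_2)$ and $\theta=f_\infty g_\infty$. In this proof, $w_i=B\lambda^{-i}$ for $i\ge0$. For $i\ge i_0$, let

$$\Phi_{l,i}(x)=w_i^{-1/s}\,\mathcal K\big((x-z_l)/w_i^{1/s}\big),$$

and put $\Phi_{l,i}=\Phi_{l,i_0}$ for $i<i_0$. Set $\Phi_{ij}=\Phi_{1,i}\otimes\Phi_{2,j}$. By equicontinuity, we can fix $i_0$ so that all the $\Phi_{ij}$ are supported in a neighbourhood of $z$ in $[0,1]^2$ on which $q\ge q(z)/\lambda$ and $|h-\theta|\le\sigma\sqrt\eta/2$.

With $f_i=\langle f,\Phi_{1,i}\rangle$ and $g_j=\langle g,\Phi_{2,j}\rangle$, we have

$$\Theta_{ij}:=\langle h,\Phi_{ij}\rangle=f_ig_j,\qquad|f_i-f_\infty|\le(1-2\gamma)w_i,\qquad|g_j-g_\infty|\le(1-2\gamma)w_j.$$

Choose $J\asymp\ln n$ such that $\rho:=B^2\lambda^{-J}\in[\lambda^4\rho^*,\lambda^5\rho^*)$. Put $\mu=\max_{i+j=J}|\Theta_{ij}|$. Then

$$|\theta|\ge\lambda\rho\quad\Longrightarrow\quad\mu\ge4\gamma^2|\theta|.\tag{12}$$

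To see this, take the least $i$ with $w_i\le|f_\infty|$. Then $\rho/w_i\le\lambda\rho/|f_\infty|\le|g_\infty|\le B$. So $j=J-i$ is nonnegative and $w_j\le|g_\infty|$. It follows that $|f_i|\ge2\gamma|f_\infty|$ and $|g_j|\ge2\gamma|g_\infty|$.

*Step 2: finding a significant window.* Steps 2 and 3 use the first $n_1=\lceil n/\lambda\rceil$ observations. Lemma A1, with $m=\lceil4\ln\ln n\rceil$ and $x=2$, gives estimators and a constant $C_0\ge1$ such that, with probability tending to one,

$$|\tilde\Theta_{ij}-\Theta_{ij}|\le C_0\,\rho\,\lambda^{-(J-i-j)/(2s)}\qquad\text{for all }i+j\le J.\tag{13}$$

For $i+j=J$, apply Lemma A2 to both variables $\pm Y\Phi_{ij}(X)/q(X)$, with

$$V=\lambda^2\sigma^2\|\Phi_{ij}\|_2^2/q(z).$$

Take $t=\lambda\ln\ln n$ if $i,j\ge i_0$, and $t=\sqrt{\ln\ln n}$ for the remaining $2i_0$ pairs. Let $U_{ij}$ be the larger of the two statistics. Put $\hat\mu=\max(\rho,\ \max_{i+j=J}|\tilde\Theta_{ij}|)$ and proceed as follows.

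- If $\hat\mu\ge2C_0\rho$, select a pair with $i+j=J$ and $|\tilde\Theta_{ij}|=\hat\mu$.
- Otherwise, select a pair with $U_{ij}\ge2\gamma^2\eta\rho$, if there is one.
- If no pair is selected, return $\hat\theta=0$.

On the event (13), the first case occurs whenever $\mu>3C_0\rho$. Suppose that $\mu\le3C_0\rho$. Then $|\theta|\le C\rho$ by (12). For large $n$, we thus have $h^2\le\eta\sigma^2$ on the supports of the kernels, and $V$ is a valid bound on the second moment. By a union bound, $U_{ij}\le|\Theta_{ij}|$ for all $i+j=J$, with probability tending to one.

For $i,j\ge i_0$ with $i+j=J$, Lemma A4 gives $\|\Phi_{ij}\|_2\le4\gamma^2\lambda^2A_s^{1/\gamma}\rho^{-1/(2s)}$. Hence

$$\sqrt{2Vt/n_1}\le4\gamma^2\lambda^4\rho\,(\rho^*/\rho)^{1/(2\gamma)}\le4\gamma^2\rho.$$

For the remaining pairs, the left side is $o(\rho)$. In all cases, $\sqrt{V/n_1}=o(\rho)$. At a pair attaining $\mu$, Lemma A2 therefore gives $U_{ij}\ge\mu-4\gamma^2\rho-o_{\mathbb P}(\rho)$. If $|\theta|\ge\lambda\rho$, this is at least $4\gamma^2\eta\rho-o_{\mathbb P}(\rho)$ by (12), so a pair is selected.

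Thus, with probability tending to one, either we return zero and $|\theta|<\lambda\rho$, or we have selected a pair with

$$|\Theta_{ij}|\ge\kappa\hat\mu,\qquad\kappa=\gamma^2\eta/C_0.$$

*Step 3: widening the window.* We argue on the event (13). Fix an integer $k$ with $C_0\lambda^{-k/(2s)}\le\kappa/4$. Let $i'$ be the least index with $0\le i'\le i-k$ and $|\tilde\Theta_{i'j}|\ge\kappa\hat\mu/2$. If there is none, put $i'=i$. In both cases, $|\Theta_{i'j}|\ge\kappa\hat\mu/4$.

We claim that $|f_\infty|\le Cw_{i'}$. Assume $f_\infty\ne0$, and let $i_*$ be the least index with $w_{i_*}\le|f_\infty|/7$. Then $|f_\infty|\le7\lambda w_{i_*}$, which proves the claim if $i_*>i-k$. Otherwise,

$$|f_{i_*}|\ge\tfrac67|f_\infty|\ge\tfrac34|f_i|.$$

By (13), $|\tilde\Theta_{i_*j}|\ge\kappa\hat\mu/2$. So $i'\le i_*$, and the claim follows again.

Repeat this operation on the second index, with $\kappa/4$ in place of $\kappa$. The final pair, still written $(i,j)$, satisfies

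$$i+j\le J,\qquad|\Theta_{ij}|\ge\kappa\hat\mu/16,\qquad|f_i|\le Cw_i,\qquad|g_j|\le Cw_j.$$

*Step 4: the ratio.* For every $k\ge0$, the last two bounds give

$$|\Theta_{i,J+k-i}-f_ig_\infty|+|\Theta_{J+k-j,j}-f_\infty g_j|\le C\rho\lambda^{-k}.\tag{14}$$

Take $k=0$. Since $\mu\le(1+C_0)\hat\mu$ by (13), we obtain

$$\max(\rho,\ |f_ig_\infty|,\ |f_\infty g_j|)\le C|f_ig_j|.\tag{15}$$

Now take $k=k_n\to\infty$ with $\lambda^{k/s}=o(\ln\ln n)$. Let $\hat\Theta$ denote the empirical means of $Y\Phi(X)/q(X)$ over the unused observations, and return

$$\hat\theta=\frac{\hat\Theta_{i,J+k-i}\ \hat\Theta_{J+k-j,j}}{\hat\Theta_{ij}},$$

or zero if the denominator vanishes. Given the first sample, each of the three means has standard deviation at most $C\rho\lambda^{k/(2s)}/\sqrt{\ln\ln n}=o(\rho)$. By (14), they are within $o_{\mathbb P}(\rho)$ of $f_ig_\infty$, $f_\infty g_j$ and $f_ig_j$. By (15), the ratio has a bounded gradient within distance $c\rho$ of this triple. Hence $\hat\theta=\theta+o_{\mathbb P}(\rho)$ when a pair is selected. Altogether, $\mathbb P(|\hat\theta-\theta|>\lambda\rho)\to0$.

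*Step 5: moments.* The Hölder classes lie in $B^s_{\infty,\infty}$ balls. So Theorems 1 and 2 give an estimator $\tilde\theta$ with $\mathbb E|\tilde\theta-\theta|^3\le C\rho^3$. For a fixed $T$, project $\hat\theta$ on $[\tilde\theta-T\rho,\tilde\theta+T\rho]$. If this interval contains $\theta$, the error does not increase and is at most $2T\rho$. If not, the error is at most $2|\tilde\theta-\theta|$. The mean squared error is therefore at most $(\lambda^2+o(1)+C/T)\rho^2$.

Letting $T\to\infty$ gives $\limsup\mathcal R_n(\mathcal H_1)/\rho^*\le\lambda^6$. Finally, let $\eta\to0$ in both bounds. □

**Proof of Theorem 4.**

Let $P_j(x,y)$ be the kernel of the projection on the scaling space of level $j$. We have $\|P_j(z_l,\cdot)\|_2^2\asymp2^j$. The lower bound holds because this function has integral one and support of length at most $C2^{-j}$.

Fix a large integer $\ell_0$ and put $\beta=2^{\ell_0}$. Define $\varphi_{l,0}=P_\tau(z_l,\cdot)$ and, for $i\ge1$,

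$$\varphi_{l,i}=P_{\tau+i\ell_0}(z_l,\cdot)-P_{\tau+(i-1)\ell_0}(z_l,\cdot).$$

These functions involve disjoint groups of wavelet levels, and $\varphi_{l,i}(z_l)=\|\varphi_{l,i}\|_2^2\asymp\beta^i$. Put $\theta_{ij}(h)=\langle h,\varphi_{1,i}\otimes\varphi_{2,j}\rangle$. On $\mathcal M_\infty$,

$$\|h\|_\infty\le C,\qquad h(z)=\sum_{i,j}\theta_{ij}(h),\qquad|\theta_{ij}(h)|\le C\beta^{-(i+j)s}.$$

Let $\rho=(\ln\ln n/n)^\gamma$ and $N=\min(R\ln\ln n,\ln n)$. Choose integers $J,J'\asymp\ln n$ with

$$\beta^{-Js}\asymp\rho,\qquad\beta^{J'(2s+1)}\asymp nN^2/\ln n.$$

The second rate in the theorem is of the order of

$$\rho':=N\beta^{-J's}\asymp(J'\beta^{J'}/n)^{1/2}.$$

*Upper bounds.* Fit $\tilde h\in\mathcal M_R$ as in the proof of Theorem 1, with $\mathcal D=\{i+j\le J\}$, $m=\lceil4\ln\ln n\rceil$ and weights $(\beta^{i+j}m/n)^{1/2}$. The matrix $D_{ij}=\theta_{ij}(\tilde h-h)$ has rank at most $2R$. With $k=i+j-J$,

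$$|D_{ij}|\le C(1+Z)\,\rho\,\min(\beta^{k/2},\beta^{-ks}),\qquad\mathbb EZ^2\le C.$$

For $-1/2<y<s$, the matrix $(\beta^{y(i+j-J)}D_{ij})$ has the same rank as $D$. Its operator norm is at most its largest absolute row or column sum. Its nuclear norm is at most $2R$ times its operator norm, and dominates the absolute sum along any antidiagonal. Therefore

$$\sum_{i+j=J+k}|D_{ij}|\le CR(1+Z)\,\rho\,\beta^{-yk}\Big(\frac1{y+1/2}+\frac1{s-y}\Big).\tag{16}$$

Take $y=-1/4$ for $k\le0$ and $y=s/2$ for $k>0$. Summing over $k$ shows that $\tilde h(z)$ has risk at most $CR\rho$.

In the second range of $R$, we have $k_0:=J'-J\asymp\ln\ln n$. Estimate $\sum_{i+j\le J'}\theta_{ij}(h)$ by its unbiased empirical mean. By orthogonality, the variance is at most $CJ'\beta^{J'}/n$. Estimate the remaining sum by that of $\tilde h$. By (16) with $y=s-1/k_0$, the error on this part is at most $C(1+Z)Rk_0\beta^{-J's}$. By the coefficient bound, it is also at most $CJ'\beta^{-J's}$. The total risk is thus at most $C\rho'$.

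*Lower bounds.* By rejection sampling, $n'=\lceil2C_qn\rceil$ observations with uniform design produce $n$ observations with design $q$, with probability tending to one. It therefore suffices to bound total variation distances for $n'$ uniform design points.

Put $e_{l,i}=\varphi_{l,i}/\|\varphi_{l,i}\|_2$. Given integers $I,t$ and $R'\le\min(R,I/t)$, let $K=\lfloor I/(tR')\rfloor$. For each $g\le R'$, draw $i_g$ uniformly from $\{t((g-1)K+k):0\le k<K\}$, and draw symmetric signs $\epsilon_{g,i}$, all independently. For $\mu>0$, set

$$h=\frac\mu{\sqrt n}\sum_{g=1}^{R'}\Big(\sum_{i=0}^{t-1}\epsilon_{g,i}\,\beta^{-i(s+1/2)}e_{1,i_g+i}\Big)\otimes\Big(\sum_{j=0}^{t-1}\epsilon_{g,j}\,\beta^{j(s+1/2)}e_{2,I-i_g-j}\Big).$$

Then $h\in\mathcal M_R$ provided that $\mu/\sqrt n\le c\beta^{-I(s+1/2)}$. Both choices below meet this condition when $c_1$ is small. They also give $\|h\|_\infty\le n^{-\gamma}(\ln n)^C$ and $n\|h\|_2^2\le(\ln n)^C$, so the Gaussian remainder in Lemma A3 is negligible.

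Terms with different starting indices are orthogonal. Hence

$$1+\chi^2\le(1+o(1))\Big(1+\frac{\mathbb Ee^\Xi-1}K\Big)^{R'},\qquad\Xi=\frac{n'\mu^2}{n\sigma^2}\sum_{0\le i,j<t}\epsilon_i\epsilon_j\,\beta^{(j-i)(2s+1)},$$

where the $\epsilon_i$ are independent symmetric signs.

In the first range, take $t=1$, $R'=R$, $I=J$ and $\mu=c_1\sqrt{\ln\ln n}$. This is a sparse prior of the kind used by Cai and Low (2004) and Collier *et al.* (2017). For small $c_1$,

$$R\,\mathbb Ee^\Xi/K\le C(\ln n)^{Cc_1^2-2\delta}\to0,$$

so $\chi^2\to0$. Moreover, $h(z)\ge cR\mu\beta^{J/2}/\sqrt n\asymp R\rho$. Lemma A3 gives the first lower bound.

In the second range, let $t\asymp\ln\ln n$ be the largest integer with $\beta^{t(2s+1)}\le(\ln n)^\delta$. Take

$$I=J',\qquad R'=\min(R,\lfloor I/t\rfloor),\qquad\mu=c_1\sqrt{\ln n}/N.$$

Then $R't\asymp N$ and $\mu\le c_1(\ln n)^{-\delta}$. It follows that $|\Xi|\le C\mu$ and $\mathbb E\Xi\le Ct\mu^2$, whence $\mathbb Ee^\Xi\le1+Ct\mu^2$. Consequently,

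$$1+\chi^2\le(1+o(1))\exp\big(C(R't)^2\mu^2/I\big)\le(1+o(1))\,e^{Cc_1^2},$$

and $\chi^2\le1/4$ for small $c_1$.

In units of $\mu\beta^{I/2}/\sqrt n$, each of the $R'$ independent terms of $h(z)$ has mean at least $ct$ and absolute value at most $C\beta^{ts}$. Since $\beta^{2ts}=o(R')$, Chebyshev's inequality gives

$$h(z)\ge cR't\mu\beta^{I/2}/\sqrt n\asymp\rho'$$

with prior probability tending to one. Lemma A3 completes the proof. □

## Appendix

The first lemma is the median of means bound (Nemirovsky and Yudin 1983).

**Lemma A1** *Assume **(H1)**, **(H2)** and $\|h\|_\infty\le H$. For $\varphi\in\mathbb L^2$ and an integer $m\ge1$, there is an estimator $\hat T$ such that*

$$\mathbb P\big(|\hat T-\langle h,\varphi\rangle|>Cx\|\varphi\|_2\sqrt{m/n}\big)\le x^{-m}\qquad\text{for all }x\ge1,$$

*where $C$ depends only on $H,\sigma,c_q$.*

*Proof.* If $m>n$, take $\hat T=0$. Otherwise, note that $Y\varphi(X)/q(X)$ has mean $\langle h,\varphi\rangle$ and second moment at most $(H^2+\sigma^2)\|\varphi\|_2^2/c_q$. Take a median of its averages over $m$ blocks of size $\lfloor n/m\rfloor$. By Chebyshev's inequality, each average violates the bound with probability at most $(2x)^{-2}$. At least $m/2$ of them do so with probability at most $2^m(2x)^{-m}$. □

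The second is a variant of the construction of Catoni (2012), based on an elementary inequality used by Delyon (2009).

**Lemma A2** *Given $V,t>0$, there is a statistic $U$ of $n$ independent copies of $W$ such that, whenever $\mathbb EW^2\le V$,*

$$\mathbb P(U>\mathbb EW)\le e^{-t},\qquad\mathbb EU\ge\mathbb EW-\sqrt{2Vt/n},\qquad\operatorname{Var}U\le CV/n.$$

*Proof.* The function $\zeta(x)=\ln(1+x+x^2/3)$ is Lipschitz. It satisfies $\zeta(x)\ge x-x^2/6$, since the difference vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. With $\alpha=\sqrt{2t/(nV)}$, put

$$U=\frac1{n\alpha}\sum_{i=1}^n\zeta(\alpha W_i)-\frac{\alpha V}3-\frac t{n\alpha}.$$

Then $\mathbb Ee^{n\alpha(U-\mathbb EW)}\le e^{-t}$, which gives the first assertion. The other two follow from the two properties of $\zeta$. □

For lower bounds, we use either Gaussian noise, or responses $Y\in\{-\sigma,\sigma\}$ with $\mathbb E(Y\mid X)=h(X)$. Both satisfy **(H2)** when $\|h\|_\infty\le\sigma$. Let $\Lambda_h$ be the likelihood ratio of $h$ against $0$, and put $G(h,h')=n\sigma^{-2}\int hh'q$. For a prior $\pi$, put $\Lambda_\pi=\int\Lambda_h\,d\pi$ and $\chi^2=\mathbb E_0\Lambda_\pi^2-1$.

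**Lemma A3** *Let $\pi$ be a prior on a symmetric class $\mathcal H$, carried by functions bounded by $\sigma$. For $\theta_0>0$,*

$$\mathcal R_n(\mathcal H)^2\ge\theta_0^2\big(1-\mathbb E_0|\Lambda_\pi-1|-2\pi(\theta<\theta_0)\big),\qquad\mathbb E_0|\Lambda_\pi-1|\le\sqrt{\chi^2}.$$

*For such functions, $\mathbb E_0\Lambda_h\Lambda_{h'}\le e^{G(h,h')}$ with two-valued responses. With Gaussian noise, the same bound holds after adding $Cn\|h\|_\infty^2\|h'\|_2^2$ to the exponent.*

*Proof.* Condition $\pi$ on $\theta\ge\theta_0$, and compare it with its image under $h\mapsto-h$. Each of the two mixtures is within total variation distance $\frac12\mathbb E_0|\Lambda_\pi-1|+\pi(\theta<\theta_0)$ of $\mathbb P_0$. The first bound follows by integrating

$$(\theta_0-\hat\theta)_+^2+(\theta_0+\hat\theta)_+^2\ge2\theta_0^2$$

against the minimum of their densities. The second is the Cauchy–Schwarz inequality. Finally, $\mathbb E_0\Lambda_h\Lambda_{h'}$ equals $(1+G(h,h')/n)^n$ for two-valued responses and $(\int e^{hh'/\sigma^2}q)^n$ for Gaussian noise. In the latter case, use $e^x\le1+x+x^2$ for $|x|\le1$. □

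The last lemma is a compactly supported form of the optimal recovery duality in Donoho (1994).

**Lemma A4** *Let $s>0$, $\gamma=s/(2s+1)$ and $\eta\in(0,1)$. There is a compactly supported $u$ with $[u]_s\le1$, $\|u\|_2\le1$ and $u(0)\ge(1-\eta)A_s$. There is also a kernel $\mathcal K$, supported in a compact interval around zero, such that, for all $f$ on this interval,*

$$\Big|\int\mathcal Kf-f(0)\Big|\le(1-2\gamma)[f]_s,\qquad\|\mathcal K\|_2\le(1+\eta)\,2\gamma A_s^{1/(2\gamma)}.$$

*Proof.* Let $T\ge1$, and let $f$ satisfy $[f]_s\le1$ and $\|f\|_2\le t$ on $[-T,T]$. By Taylor's formula and the equivalence of norms on polynomials over unit intervals, its derivatives of order at most $\ell$ are bounded by a constant $C(t)$.

Fix a smooth $\phi$ supported in $(-1,1)$, with $0\le\phi\le1=\phi(0)$. Leibniz's rule gives $[f\phi(\cdot/T)]_s\le1+o(1)$ as $T\to\infty$, uniformly in such $f$. Applying this to an almost extremal function for $A_s$, and normalizing, gives $u$.

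By scaling, $g(0)\le A_s[g]_s^{1-2\gamma}\|g\|_2^{2\gamma}$ for functions $g$ on $\mathbb R$. So the supremum $\Omega_T(t)$ of $f(0)$ over the functions above satisfies $\limsup_T\Omega_T(t)\le A_st^{2\gamma}$. The function $\Omega_T(t)$ is nondecreasing and $\Omega_T(t)/t$ is nonincreasing. For $v=2\gamma A_s^{1/(2\gamma)}$, it follows that

$$\limsup_{T\to\infty}\ \sup_{t>0}\,(\Omega_T(t)-vt)\le\sup_{t>0}\,(A_st^{2\gamma}-vt)=1-2\gamma.$$

By (6), there is a kernel on $[-T,T]$ with norm at most $v$ and bias at most $(1-2\gamma+o(1))[f]_s$. For large $T$, a dilation by a factor close to one gives $\mathcal K$. □
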